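\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lay}{\mathrm{lay}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{The Cost of Low-Dimensional Noise\\ in Deep Generative Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every probability distribution of bounded support, in every dimension, we determine how the size of a generative ReLU network depends on the number $m$ of uniform random variables that drive it. Let $H_m$ be the logarithm of the number of $m$-dimensional affine subspaces needed to approximate the target to within $\eps$. Up to absolute constants in size and accuracy, and an unavoidable additive term $\log(1/\eps)$, the number of weights needed for Wasserstein error $\eps$ is $H_m$ plus the number needed with unlimited noise. For networks without skip connections, $H_m$ is replaced by $H_m+H_{2m}+H_{4m}+\cdots$, and our upper bound loses a logarithmic factor in the other terms. The upper bounds come from a random front end of linear size that can be attached to an arbitrary generator. Finally, we show that the depth needed to generate a memoryless source from scalar noise is given, with exact leading constant, by Shannon's rate-distortion function.
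\end{abstract}

\section{Introduction}

A generative network turns a few independent random variables into a sample from a complicated distribution \cite{GAN,VAE}. The number $m$ of these variables is chosen by the designer and is usually far smaller than the dimension $d$ of the output. Bailey and Telgarsky \cite{BT} asked how network size can make up for a lack of noise. For the uniform distribution on a cube of fixed dimension they gave upper and lower bounds, based on space-filling sawtooth maps. Perekrestenko, Eberhard, and B\"olcskei \cite{PEB}, extending \cite{PMB}, proved that one noise variable suffices to approximate every distribution of bounded support. They concluded that scalar noise costs nothing in accuracy, and they proposed to compare the complexity of generative networks with the limits set by quantization theory \cite{GL}.

This leaves open what scalar noise costs in size. The networks in \cite{PEB} have exponentially many weights in $d$, even if the target is easy to generate from $d$ variables. Related work provides bounds for histograms \cite{MTY}, for targets of given intrinsic dimension \cite{YLW,WNWL}, for rectifiable measures \cite{RBPB}, and for recurrent generators \cite{Rec}. These bounds concern the worst member of a large class. They are dominated by the cost of storing the target, which conceals the cost of the noise. We are not aware of a result that identifies the latter for a general target.

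The corresponding question for random bits belongs to the theory of resolvability \cite{HV}. Steinberg and Verd\'u \cite{SV} showed that the number of bits needed to simulate a process within a transport distance is governed by its rate-distortion function. Their simulators are unrestricted in size; efficient Boolean samplers are studied in \cite{DI}. Networks pose an additional problem, because a real input can pass through them linearly and then carries arbitrarily many bits at no cost.

The purpose of this paper is to settle the trade-off between size and noise for arbitrary targets. Let $\nu$ be a distribution on the unit ball of $\R^d$. Write $M_m(\nu,\eps)$ for the least number of weights of a ReLU network that generates $\nu$ from $m$ uniform variables with Wasserstein error $\eps$, and $M_\infty(\nu,\eps)$ for the least number when $m$ is unrestricted. Let $2^{H_m(\nu,\eps)}$ be the least number of $m$-dimensional affine subspaces whose union is at mean distance at most $\eps$ from a sample of $\nu$. Our main result, Theorem~\ref{thm:main}, is that
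\[
\tfrac12\big(M_\infty(\nu,\eps)+H_m(\nu,\eps)\big)\le M_m(\nu,\eps)\le C\big(M_\infty(\nu,\eps/3)+H_m(\nu,\eps)+\log(1/\eps)\big),
\]
where $C$ does not depend on $d$, $m$, $\nu$, or $\eps$. The complexity of generation thus splits into a computational term, which does not involve $m$, and a geometric term, which does not involve networks. Here connections may skip layers. For the strictly layered networks of \cite{PEB}, the geometric term turns out to be $H_m+H_{2m}+H_{4m}+\cdots$. It follows that scalar noise never costs more than a factor of order $\log(1/\eps)$ in the first model and $\log(M_\infty)\log(1/\eps)$ in the second, and that both factors are attained. Section~\ref{sec:depth} treats depth.

The lower bounds follow by counting affine pieces, as in \cite{BT,STR}. The main work lies in showing that this count can be attained, which space-filling does not achieve. Filling the input cube of a given generator takes a number of digits that depends on its input dimension and on its sensitivity, and neither is controlled by the target. We instead replace the cube by about $2^{H_m}$ randomly translated $m$-dimensional slices. The translations need only be pairwise independent, and we compute them in linear size by adapting the hash functions of Ishai, Kushilevitz, Ostrovsky, and Sahai \cite{IKOS} to the torus. The direction of the slices is supplied by a superconcentrator with random weights, a device used to preserve matrix rank in \cite{CKL}. Generic linear maps play a related role in analog compression \cite{WV}.

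\section{Definitions and notation}

Logarithms are to base $2$. The letter $C$ and the symbol $\mathcal O(\cdot)$ denote absolute constants, unless a dependence is indicated. We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the closed unit ball of $\R^d$, and $\pi$ for the nearest-point projection onto $\B$, which is $1$-Lipschitz. The uniform distribution on $[0,1]^n$ is $U_n$, the push-forward of $\mu$ under $f$ is $f\#\mu$, and $\chi$ denotes an indicator. Reduction modulo $1$ acts componentwise and takes values in $[0,1)$.

The Wasserstein distance $W(\mu,\mu')$ is the infimum of $\E\|X-X'\|$ over all couplings of $X\sim\mu$ and $X'\sim\mu'$. The total variation distance is $\TV(\mu,\mu')=\sup_A(\mu(A)-\mu'(A))$. For distributions on $\B$ we have $W\le2\TV$. Throughout, $\nu$ is a probability measure on $\B$. Every bounded support can be brought into this form by scaling.

\begin{definition}
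A \emph{ReLU network} $\Phi$ consists of inputs, an ordered list of units, and outputs. Each unit applies $\rho(t)=\max(t,0)$ to an affine function of the inputs and the earlier units. Each output is an affine function of the inputs and the units. The \emph{connectivity} $\M(\Phi)$ is the number of nonzero coefficients, biases included, in these affine functions. The network is \emph{layered} if $\Phi=W_{L+1}\circ\rho\circ W_L\circ\dots\circ\rho\circ W_1$ with affine maps $W_\ell$. It then has $L$ hidden layers, and its \emph{width} is the largest number of units in one of them.
\end{definition}

We discard inputs and units without a nonzero outgoing weight, so that their total number is at most $\M(\Phi)$. The identity $t=\rho(t)-\rho(-t)$ allows us to compose two networks with at most twice the sum of their connectivities, and to carry a value through a layer with $\mathcal O(1)$ weights.

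\begin{definition}
We let $M_m(\nu,\eps)$ be the least connectivity of a ReLU network $\Phi:\R^m\to\R^d$ with $W(\Phi\#U_m,\nu)\le\eps$, and set $M_\infty(\nu,\eps)=\min_mM_m(\nu,\eps)$. The corresponding quantities for layered networks are $M^\lay_m(\nu,\eps)$ and $M^\lay_\infty(\nu,\eps)$.
\end{definition}

\begin{definition}
A \emph{$k$-flat} is an affine subspace of dimension at most $k$. The \emph{affine quantization entropy} $H_k(\nu,\eps)$ is the logarithm of the least $K$ for which there are $k$-flats $P_1,\dots,P_K$ with
\[
\int\dist(x,P_1\cup\dots\cup P_K)\,d\nu(x)\le\eps .
\]
We also set $S_m(\nu,\eps)=\sum_{i\ge0}H_{2^im}(\nu,\eps)$.
\end{definition}

The case $k=0$ is ordinary quantization \cite{GL}, and the general case is the objective of the $k$-flats method \cite{CPR}. The entropy $H_k$ is nonincreasing in $k$ and vanishes for $k\ge d$. The orthogonal projection of $\B$ onto a $k$-flat is a unit ball in that flat, which has a $\delta$-net of at most $(3/\delta)^k$ points. Hence
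\begin{equation}\label{eq:net}
H_0(\nu,\eps+\delta)\le H_k(\nu,\eps)+k\log(3/\delta),\qquad 0<\delta\le1 .
\end{equation}

A \emph{$K$-piece map} is a map whose domain can be partitioned into at most $K$ Borel sets on each of which it is affine. It has \emph{rank at most $k$} if the linear parts of these affine maps do. Numbers of pieces multiply under composition.

It is convenient to work with \emph{step networks}, in which a unit may apply $\chi_{t>0}$ instead of $\rho(t)$. A ReLU or step network with $N$ units is a $2^N$-piece map. With $\mathcal O(1)$ weights, a step network can add $x,y\in[0,1)$ modulo $1$, by forming $x+y-\chi_{x+y\ge1}$. It can likewise perform a \emph{shift}, which takes $x\in[0,1]$ to its first binary digit $\chi_{x\ge1/2}$ and the remainder $2x-\chi_{x\ge1/2}$. As in \cite{BT}, the steps can be removed at the end.

\begin{lemma}\label{lem:steps}
Let $G$ be a step network with $m$ inputs and $n$ outputs, let $\Psi:\R^n\to\R^d$ be continuous, and let $\delta>0$. There is a ReLU network $\Gamma$ with $\M(\Gamma)\le5\M(G)$ and $\int\|\Psi\circ G-\Psi\circ\Gamma\|\,dU_m\le\delta$. It is obtained by replacing every step unit by two ReLU units, and it is layered if $G$ is.
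\end{lemma}
\begin{proof}
Replace $\chi_{t>0}$ by the ramp $\rho(\lambda t)-\rho(\lambda t-1)$. At each fixed input the two networks agree once $1/\lambda$ is smaller than every positive argument of a step unit. The ramps take values in $[0,1]$, so the outputs are bounded on $[0,1]^m$ uniformly in $\lambda$. Dominated convergence as $\lambda\to\infty$ completes the proof.
\end{proof}

\section{Lower bounds through affine quantization}

This section shows that every generative network yields an affine quantizer for its target. A layered network yields one for each of its layers, because each layer can be regarded as the input of the remaining ones.

\begin{theorem}\label{thm:lower}
Let $\Phi:\R^m\to\R^d$ be a ReLU network with $N$ units and $W(\Phi\#U_m,\nu)\le\eps$. Then $H_m(\nu,\eps)\le N$. If $\Phi$ is layered, with $L$ hidden layers and width at most $w$, where $w\ge m$, then moreover
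\[
H_m(\nu,\eps)\le Lm\log(ew/m)\qquad\text{and}\qquad S_m(\nu,\eps)\le5N .
\]
\end{theorem}
\begin{proof}
The mean distance from a sample of $\nu$ to the range of $\Phi$ is at most $\eps$. So $H_k(\nu,\eps)\le\log K$ whenever $K$ many $k$-flats cover this range. The first statement follows because $\Phi$ is a $2^N$-piece map on $\R^m$.

For $q\ge k$, a list of $q$ affine functions of at most $k$ variables has at most $\sum_{i\le k}\binom qi\le(eq/k)^k$ patterns of positivity. Applying this one layer at a time shows that a layered $\Phi$ has at most $(ew/m)^{mL}$ pieces, which gives the second statement.

For the third, let $N_0=m$, and let $N_1,\dots,N_L$ be the sizes of the hidden layers. Fix $k\ge m$, and let $\ell$ be the last index with $N_\ell\le k$. The part of $\Phi$ after layer $\ell$ is a function of at most $k$ variables, and all its hidden layers have more than $k$ units. Counting its pieces gives
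\[
H_k(\nu,\eps)\le\sum_{j\ge1:\,N_j>k}k\log(eN_j/k).
\]
We sum this over $k=m,2m,4m,\dots$. For fixed $j$, the values of $k$ below $N_j$, in decreasing order, are at most $N_j,N_j/2,N_j/4,\dots$. As $k\log(eN_j/k)$ increases on $(0,N_j]$, layer $j$ contributes at most $N_j\sum_{i\ge0}2^{-i}(i+\log e)\le5N_j$.
\end{proof}

\section{Pairwise independent points from digits}

We now turn to the construction. Its first component splits the noise into a digital part, which selects one of exponentially many points of a cube, and an analog remainder. The points cannot be stored, so they have to be computed from the digits.

We use the following theorem of Spielman \cite{Sp}. There is an absolute constant $\gamma>0$ such that, for every $n$, some binary linear code of dimension $n$, length $\mathcal O(n)$, and minimum distance at least $\gamma n$ is encoded by a circuit of $\mathcal O(n)$ two-input XOR gates and depth $\mathcal O(\log(2n))$. By \cite{HKP}, the fan-out can be bounded by a constant as well, at the cost of constant factors in size and depth.

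\begin{lemma}\label{lem:hash}
Let $1\le m\le n$ and $R\ge1$. There are a finite set $\J$ with $|\J|\ge2^R$, maps $j:[0,1]^m\to\J$ and $v:[0,1]^m\to[0,1]^m$, and random points $\theta_j\in[0,1)^n$, $j\in\J$, with the following properties.
\begin{enumerate}
\item Under $U_m$, the variables $j$ and $v$ are independent and uniformly distributed.
\item The points $\theta_j$ are pairwise independent, each with distribution $U_n$.
\item For every realization of the points, $u\mapsto(\theta_{j(u)},v(u))$ is computed by a step network of connectivity $\mathcal O(R+n)$, and also by a layered step network of connectivity $\mathcal O(R\log(2n/m)+n\log(2n))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be the least power of two with $n':=mp\ge n$, and let $b=\lceil R/n\rceil$. Then $n'<2n$ and $R\le n'b=\mathcal O(R+n)$. A \emph{word} is a multiple of $2^{-b}$ in $[0,1)$. We shift each input $u_i$ a total of $pb$ times, group the resulting digits into $p$ words, and call the remainder $v_i$. Let $j$ be the vector of all $n'$ words and $\J$ the set of such vectors. This gives 1).

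\emph{Construction of the points.} Take Spielman's code of dimension $n'$, and let $\ell=\mathcal O(n)$ be its length. Reading the XOR gates as integer additions, we obtain a matrix $E\in\Z^{\ell\times n'}$. Every nonzero $\xi\in\Z^{n'}$ can be written as $2^h\xi'$ with $\xi'\not\equiv0\pmod 2$, and then $E\xi'$ has at least $\gamma n'$ odd entries. This has two consequences:
\begin{itemize}
\item[(a)] for every nonzero $\xi\in\Z^{n'}$, the vector $E\xi$ has at least $\gamma n'$ nonzero entries;
\item[(b)] for distinct $j,j'\in\J$, the vectors of words $Ej\bmod1$ and $Ej'\bmod1$ differ in at least $\gamma n'$ entries.
\end{itemize}
For (b), take $\xi=2^b(j-j')$ and note that $h<b$.

Next, fix a set $\mathcal A$ of $\mathcal O(n)$ pairs $(a,a')\in\{1,\dots,\ell\}^2$ that meets every product of two sets of size at least $\gamma n'$. Such a set exists, because $q$ independent uniform pairs fail with probability at most $4^\ell\exp(-q(\gamma n'/\ell)^2)$.

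Let $s_{a,t}(j)$ be the $t$-th binary digit of the $a$-th entry of $Ej\bmod1$. Choose $\omega_0\in[0,1)^{n'}$ and $\omega_{a,a',t}\in[0,1)$, for $(a,a')\in\mathcal A$ and $1\le t\le b$, independently and uniformly. Set
\[
y_{a'}(j)=\sum_{a:\,(a,a')\in\mathcal A}\ \sum_{t=1}^b s_{a,t}(j)\,\omega_{a,a',t}\bmod1,\qquad
\theta_j=\big(\omega_0+E^{\top}y(j)\big)\bmod1 .
\]
We verify 2) for these points of $[0,1)^{n'}$ and afterwards keep their first $n$ coordinates. For $j\ne j'$ and nonzero $\xi\in\Z^{n'}$,
\[
\langle\xi,\theta_j-\theta_{j'}\rangle\equiv\sum_{(a,a')\in\mathcal A}\ \sum_{t=1}^b(E\xi)_{a'}\big(s_{a,t}(j)-s_{a,t}(j')\big)\,\omega_{a,a',t}\pmod1 .
\]
By (a), (b), and the choice of $\mathcal A$, at least one of the integer coefficients on the right is nonzero. All nontrivial Fourier coefficients of $\theta_j-\theta_{j'}$ therefore vanish, so this difference is uniform modulo $1$. It does not involve $\omega_0$, whereas $\theta_j$ is uniform conditionally on all the $\omega_{a,a',t}$. This proves 2).

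\emph{Connectivity.} The shifts take $\mathcal O(n'b)$ weights. The encoding circuit, with additions modulo $1$, computes $Ej\bmod1$. The same circuit with its edges reversed computes $E^\top y\bmod1$. For each pair in $\mathcal A$, the sum over $t$ is computed by alternating $b$ shifts with $b$ additions modulo $1$, which takes $\mathcal O(b)$ layers of constant width. The sums over $a$ are computed by binary trees. The total connectivity is $\mathcal O(R+n)$.

In a layered network, the two circuits and the trees cost $\mathcal O(n\log(2n))$, since they have size $\mathcal O(n)$ and depth $\mathcal O(\log(2n))$. The sums over $t$ run in parallel and still cost $\mathcal O(nb)$. To obtain the words, we first shift $u_i$ a total of $pb$ times while carrying $u_i$ along. This yields $v_i$ and the $pb$-digit number $u_i-2^{-pb}v_i$. In the same way, $\mathcal O(h)$ layers of constant width split a number with $2h$ digits into two numbers with $h$ digits. After $\log p$ rounds of splitting we have the words. Each round costs $\mathcal O(mpb)$, and all rounds together have depth $\mathcal O(pb)$. Carrying $v$ through the whole network costs $\mathcal O(m(pb+\log(2n)))$. Adding these contributions proves 3).
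\end{proof}

\section{Reducing source dimensionality}

The analog remainder will move the selected point along an $m$-dimensional subspace. We need this subspace to be transversal to the kernel of an unknown linear map of rank $m$. A dense random matrix would do, but it has $mn$ entries. The next lemma achieves the same with $\mathcal O(n)$ weights.

\begin{lemma}\label{lem:det}
Let $1\le m\le n$. There is a random matrix $A\in\R^{n\times m}$ such that
\[
\E\,|\det(BA)|^{-1/2}\le2^{C_0n}
\]
for every $B\in\R^{m\times n}$ that has an $m\times m$ minor of absolute value $1$. Here $C_0$ is an absolute constant. Every realization of $v\mapsto Av$ maps $[0,1]^m$ into $[-1,1]^n$. It is computed by a ReLU network of connectivity $\mathcal O(n)$, and by a layered one of connectivity $\mathcal O(n\log(2n))$.
\end{lemma}
\begin{proof}
By a theorem of Pippenger \cite{Pi}, there is a directed acyclic graph with $n$ inputs, $n$ outputs, $\mathcal O(n)$ edges, depth $\mathcal O(\log(2n))$, and degrees at most an absolute constant $\Delta$, in which any $m$ inputs are joined to any $m$ outputs by $m$ vertex-disjoint paths. Give each edge $e$ the weight $x_e/\Delta$, where the $x_e$ are independent and uniform on $[-1,1]$. Place $v$ on the first $m$ inputs and zero on the others, and let each remaining vertex form the weighted sum of its predecessors. The values at the outputs define $Av$. The statements on range and connectivity are immediate.

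By the Cauchy--Binet formula, $\det(BA)=\sum_S\det B_S\,\det A^S$, where $S$ runs over the sets of $m$ outputs, and $B_S$ and $A^S$ consist of the corresponding columns and rows. By Lindstr\"om's lemma \cite{Li}, $\det A^S$ is a signed sum, over all systems of vertex-disjoint paths from the first $m$ inputs to $S$, of the products of their edge weights. The edge set of such a system determines both the system and $S$, so no cancellation occurs. Hence $\det(BA)$ is a multilinear polynomial in the $\mathcal O(n)$ variables $x_e$, and one of its coefficients has absolute value at least $\Delta^{-\mathcal O(n)}$.

For $x$ uniform on $[-1,1]$ and real $\alpha,\beta$,
\[
\E|\alpha x+\beta|^{-1/2}\le3\max(|\alpha|,|\beta|)^{-1/2}.
\]
Indeed, the left side is always at most $2|\alpha|^{-1/2}$, and it is at most $(|\beta|/2)^{-1/2}$ if $|\alpha|\le|\beta|/2$. Integrating out one variable at a time shows that a multilinear polynomial $f$ in $q$ such variables satisfies $\E|f|^{-1/2}\le3^q|c|^{-1/2}$ for each of its coefficients $c$. This proves the lemma.
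\end{proof}

We can now state the central result of the construction. It provides a distribution, carried by finitely many $m$-flats, that a given piecewise affine map of rank at most $m$ cannot distinguish from $U_n$.

\begin{theorem}\label{thm:slices}
Let $1\le m\le n$ and $R\ge1$. There is a random map $F:[0,1]^m\to[0,1)^n$ with the following properties.
\begin{enumerate}
\item Every realization of $F$ is computed by a step network of connectivity $\mathcal O(R+n)$, and by a layered step network of connectivity $\mathcal O(R\log(2n/m)+n\log(2n))$.
\item For every $u$, the random point $F(u)$ has distribution $U_n$.
\item Let $Y:[0,1]^n\to\R^d$ be a $K$-piece map of rank at most $m$, and let $0<\delta<1$. If $R\ge\log K+(2C_0+3)n+4\log(2/\delta)$, then
\[
\E\,\TV\big((Y\circ F)\#U_m,\,Y\#U_n\big)\le\delta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take the points of Lemma~\ref{lem:hash} and, independently, the matrix of Lemma~\ref{lem:det}. Set
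\[
F(u)=\big(\theta_{j(u)}+Av(u)\big)\bmod1 .
\]
Properties 1) and 2) follow from the two lemmas.

For 3), let $c(z)$ be the index of the piece of $Y$ that contains $z$. For each $c$, choose $B_c\in\R^{m\times n}$ of rank $m$ whose row space contains that of the linear part of $Y$ on piece $c$. Scale it so that its largest $m\times m$ minor has absolute value $1$. Then $Y(z)$ is a function of
\[
T(z)=\big(c(z),B_{c(z)}z\big),
\]
and it suffices to prove the bound for $T$ in place of $Y$. The map $T$ takes values in the disjoint union $\Omega$ of the zonotopes $B_c[0,1]^n\subset\R^m$. The volume of such a zonotope is the sum of the absolute values of the $m\times m$ minors of $B_c$, so $\Omega$ has Lebesgue measure at most $K2^n$. Let $f$ be the density of $T\#U_n$ on $\Omega$.

Put $\tau=(\delta/2)^22^{-2C_0n}$, and let $\Omega_A$ be the union of the components of $\Omega$ for which $|\det(B_cA)|\ge\tau$. By Lemma~\ref{lem:det} and Markov's inequality, each component is excluded with probability at most $\delta/2$. Hence
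\begin{equation}\label{eq:bad}
\E\int_{\Omega\setminus\Omega_A}f\le\delta/2 .
\end{equation}

Now condition on $A$, and let $V\sim U_m$. For fixed $\theta\in[0,1)^n$, the point $(\theta+AV)\bmod1$ equals $\theta+AV-\kappa$ for one of the $3^n$ vectors $\kappa\in\{-1,0,1\}^n$. On each component of $\Omega_A$, the map $v\mapsto B_c(\theta+Av-\kappa)$ is injective, with Jacobian at least $\tau$ in absolute value. So the law of $T((\theta+AV)\bmod1)$, restricted to $\Omega_A$, has a density $f_\theta\le3^n/\tau$. If $\theta$ is uniform, then so is $(\theta+AV)\bmod1$. Almost everywhere on $\Omega_A$ we therefore have
\[
\E_\theta f_\theta=f,\qquad \E_\theta f_\theta^2\le3^nf/\tau .
\]
The restriction of $(T\circ F)\#U_m$ to $\Omega_A$ has density $\bar f=|\J|^{-1}\sum_jf_{\theta_j}$. Pairwise independence and two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:good}
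\E\Big[\int_{\Omega_A}|\bar f-f|\ \Big|\ A\Big]\le\int_{\Omega}\Big(\frac{3^nf}{\tau2^R}\Big)^{1/2}\le\Big(\frac{6^nK}{\tau2^R}\Big)^{1/2}\le\frac\delta2 .
\end{equation}
The total variation distance is at most $\int_{\Omega\setminus\Omega_A}f+\int_{\Omega_A}|\bar f-f|$, so (\ref{eq:bad}) and (\ref{eq:good}) complete the proof.
\end{proof}

Neither the shape of the pieces of $Y$ nor the size of its slopes enters this argument. The law of $F$ depends on $m$, $n$, and $R$ only.

\section{Front ends for arbitrary generators}

A generator $\Psi$ with $n$ inputs typically has rank $n$, so Theorem~\ref{thm:slices} does not apply to it directly. We apply it to an auxiliary map of low rank. This map occurs only in the analysis and is never computed by a network.

\begin{lemma}\label{lem:surrogate}
Let $0<\eps\le1/2$, $0<\eta\le1$, and $k\ge1$. Let $\Psi:[0,1]^n\to\R^d$ be a $2^N$-piece map with $W(\Psi\#U_n,\nu)\le\eps$. There is a $K$-piece map $Y$ of rank at most $k$ such that
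\[
\int\|\pi\circ\Psi-\pi\circ Y\|\,dU_n\le3\eta\eps,\qquad
\log K\le H_k(\nu,\eps)+N+(n+1)\log\frac5\eta+C\log\frac1{\eta\eps}.
\]
\end{lemma}
\begin{proof}
Take $k$-flats that attain $H_k(\nu,\eps)$. Partition the cube according to the piece of $\Psi$ that contains $z$ and the flat nearest to $\Psi(z)$. On each part write $\Psi=P+r$, where $P(z)$ is the orthogonal projection of $\Psi(z)$ onto that flat. There $P$ is affine of rank at most $k$, and $r$ is affine and hence takes values in a linear space of dimension at most $n+1$. Since the distance to the union of the flats is $1$-Lipschitz, $\int\|r\|\,dU_n\le2\eps$.

Let $I=\lceil\log(2/(\eta\eps))\rceil$. For $0\le i\le I$, choose an $\eta2^{i-1}\eps$-net, with at most $(5/\eta)^{n+1}$ points, of the ball of radius $2^i\eps$ in this linear space. If $r(z)$ lies in one of these balls, let $\hat r(z)$ be a nearest point in the net of the smallest such ball. Then $\|r-\hat r\|\le\eta(\|r\|+\eps)$. Otherwise set $\hat r(z)=0$, and note that $\eta\|r(z)\|\ge2=\operatorname{diam}\B$. In both cases $Y=P+\hat r$ satisfies
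\[
\|\pi\circ\Psi-\pi\circ Y\|\le\eta(\|r\|+\eps).
\]
Integration gives the first bound. On each part $\hat r$ takes at most $(I+2)(5/\eta)^{n+1}$ values, which gives the second.
\end{proof}

\begin{theorem}\label{thm:front}
Let $0<\eps\le1/2$, and let $\Psi$ be a ReLU network with $n$ inputs and $N$ units such that $W(\Psi\#U_n,\nu)\le\eps/3$. Put $Q=N+n+\log(1/\eps)$. For every $1\le m<n$ there is a ReLU network $\Gamma:\R^m\to\R^n$ with
\[
W\big((\Psi\circ\Gamma)\#U_m,\nu\big)\le\eps\qquad\text{and}\qquad\M(\Gamma)\le C\big(H_m(\nu,\eps)+Q\big).
\]
The same accuracy is attained by a layered $\Gamma$ with $\M(\Gamma)\le C\big(S_m(\nu,\eps)+Q\log(2n)\big)$.
\end{theorem}
\begin{proof}
We abbreviate $H_k(\nu,\eps)$ to $H_k$. The dimension will be lowered in stages. We first bound the error of a general sequence of stages, and then choose the stages for each of the two statements.

\emph{Step 1: error analysis.} Let $n=k_0\ge k_1\ge\dots\ge k_T=m$. Let $F_t:[0,1]^{k_t}\to[0,1]^{k_{t-1}}$ be independent random maps from Theorem~\ref{thm:slices} with parameters $R_t$, except that $F_t$ is the identity if $k_t=k_{t-1}$. Put $G_t=F_1\circ\dots\circ F_t$, with $G_0$ the identity, and $\mu_t=(\pi\circ\Psi\circ G_t)\#U_{k_t}$. By property 2), the expectation of the random measure $G_t\#U_{k_t}$ is $U_n$. We claim that there is an absolute constant $C_1\ge1$ such that the conditions
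\begin{equation}\label{eq:budget}
R_t\ge C_1\Big(H_{k_t}+tQ+\sum_{s<t}R_s\Big),\qquad1\le t\le T,
\end{equation}
imply $\E\,W(\mu_t,\mu_{t-1})\le2^{-t}\eps/4$ for all $t$.

This is trivial if $k_t=k_{t-1}$. Otherwise set $\eta_t=2^{-t}/48$ and $\delta_t=2^{-t}\eps/16$, and let $Y_t$ be given by Lemma~\ref{lem:surrogate} with $k=k_t$ and $\eta=\eta_t$. Condition on $F_1,\dots,F_{t-1}$. By property 1), each $F_s$ has $2^{\mathcal O(R_s+n)}$ pieces. Thus $Y_t\circ G_{t-1}$ has rank at most $k_t$, and the logarithm of its number of pieces is at most $H_{k_t}+\mathcal O(tQ+\sum_{s<t}R_s)$. If $C_1$ is large enough, property 3) applies to this map and gives
\[
\E\,\TV\big((Y_t\circ G_t)\#U_{k_t},\,(Y_t\circ G_{t-1})\#U_{k_{t-1}}\big)\le\delta_t .
\]
Replacing $\Psi$ by $Y_t$ in the definition of $\mu_t$, or of $\mu_{t-1}$, moves that measure by at most $3\eta_t\eps$ in expected Wasserstein distance. Hence $\E\,W(\mu_t,\mu_{t-1})\le6\eta_t\eps+2\delta_t=2^{-t}\eps/4$, as claimed.

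As $\nu$ is carried by $\B$, we have $W(\mu_0,\nu)\le\eps/3$ and $\int\|\Psi-\pi\circ\Psi\|\,dU_n\le\eps/3$. The triangle inequality now yields
\begin{equation}\label{eq:total}
\E\,W\big((\Psi\circ G_T)\#U_m,\nu\big)\le\frac\eps3+\frac\eps4+\frac\eps3=\frac{11}{12}\,\eps .
\end{equation}
We fix a realization that satisfies this bound and obtain $\Gamma$ from $G_T$ by Lemma~\ref{lem:steps} with $\delta=\eps/12$.

\emph{Step 2: general networks.} Take $T=1$ and $R_1=C_1(H_m+Q)$. Property 1) gives $\M(\Gamma)=\mathcal O(H_m+Q)$.

\emph{Step 3: layered networks.} Let $\D$ be the set of numbers $2^im<n$ with $i\ge0$, and put $\beta=2C_1+1$. For $t\ge1$, let $k_t$ be the least $k\in\D$ with $H_k+Q\le\beta^tQ$, and let $k_t=n$ if there is none. Let $T$ be the first index with $k_T=m$, and set $R_t=4C_1\beta^tQ$. Condition (\ref{eq:budget}) holds, because $C_1(H_{k_t}+tQ)\le R_t/2$ and $C_1\sum_{s<t}R_s\le C_1R_t/(\beta-1)=R_t/2$. When $k_t=n$, the first of these inequalities uses $H_n\le N$ from Theorem~\ref{thm:lower}.

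Consider a stage with $k_t<k_{t-1}$, and let $\D_t=\{k\in\D:k_t\le k<k_{t-1}\}$. Then $\log(2k_{t-1}/k_t)\le2|\D_t|$, and every $k\in\D_t$ satisfies $H_k+Q\ge\beta^{t-1}Q$. By property 1), the layered realization of $F_t$ has connectivity
\[
\mathcal O\Big(\sum_{k\in\D_t}(H_k+Q)+k_{t-1}\log(2n)\Big).
\]
The sets $\D_t$ partition $\D$, which has at most $\log(2n)$ elements, and the numbers $k_{t-1}$ of these stages add up to at most $3n$. Summing over the stages completes the proof.
\end{proof}

\emph{Remark.} Theorem~\ref{thm:front} places no restriction on the weights of $\Psi$, and it allows real weights in $\Gamma$. If $\Psi$ is $\Lambda$-Lipschitz with $\Lambda\ge1$, the network of Step 2 can be quantized to $\mathcal O(\log(\Lambda R_1/\eps))$ bits per weight. To see this, run Lemma~\ref{lem:hash} with $\lceil R_1\rceil$ in place of $n$, so that $b=1$, and keep $n$ coordinates. Round the random weights to multiples of $2^{-h}$, use ramps of slope $2^h$, and clip the output to the cube. The circuits have logarithmic depth, so rounding moves $\theta_j+Av$ by at most $R_1^{\mathcal O(1)}2^{-h}$ modulo $1$. The ramps are exact in the computation of $\theta_j$ from $j$. The numbers shifted in the computation of $j$ are uniformly distributed, and so is $F(u)$. The digits and the final reduction are therefore affected with probability at most $R_1^{\mathcal O(1)}2^{-h}$. Hence (\ref{eq:total}) deteriorates by at most $\Lambda R_1^{\mathcal O(1)}2^{-h}$.

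\section{Connectivity of generative networks}

Combining the lower and upper bounds gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $d,m\ge1$, every probability measure $\nu$ on the unit ball of $\R^d$, and every $0<\eps\le1/2$,
\begin{equation}\label{eq:main}
\tfrac12\big(M_\infty(\nu,\eps)+H_m(\nu,\eps)\big)\le M_m(\nu,\eps)\le C\big(M_\infty(\nu,\eps/3)+H_m(\nu,\eps)+\log(1/\eps)\big).
\end{equation}
For layered networks, with $M'=M^\lay_\infty(\nu,\eps/3)$,
\begin{equation}\label{eq:mainlay}
\tfrac16\big(M^\lay_\infty(\nu,\eps)+S_m(\nu,\eps)\big)\le M^\lay_m(\nu,\eps)\le C\big(S_m(\nu,\eps)+(M'+\log(1/\eps))\log(M'+2)\big).
\end{equation}
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and the definitions of $M_\infty$ and $M^\lay_\infty$. For the upper bounds, let $\Psi$ attain $M_\infty(\nu,\eps/3)$ or $M'$, respectively. If $\Psi$ has at most $m$ inputs, there is nothing to prove. Otherwise apply Theorem~\ref{thm:front}, and use $N+n\le\M(\Psi)$ and $\M(\Psi\circ\Gamma)\le2\M(\Psi)+2\M(\Gamma)$.
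\end{proof}

The term $\log(1/\eps)$ cannot be omitted. Let $\nu$ be the law of the mean of two independent uniform variables on $[0,1]$, so that $M_\infty\le2$ and $H_1=0$. We argue as in \cite{BT}. A network with one input and $N$ units is affine on each of at most $2^N$ intervals. The distribution function of its output is therefore affine between at most $2^{N+1}$ breakpoints. That of $\nu$ equals $2x^2$ on $[0,1/2]$, so their $L^1$-distance, which is the Wasserstein distance, is at least $4^{-N}/C$. Hence $M_1(\nu,\eps)\ge\frac12\log(1/\eps)-C$.

We do not know whether the factor $\log(M'+2)$ in (\ref{eq:mainlay}) can be removed. By Theorem~\ref{thm:front}, it multiplies only $\log(1/\eps)$ and the number of inputs and units of the generator, and not the number of its weights.

We next record what Theorem~\ref{thm:main} says without any knowledge of the target.

\begin{corollary}\label{cor:worst}
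Let $0<\eps\le1/2$, $M=M_\infty(\nu,\eps/3)$, and $M'=M^\lay_\infty(\nu,\eps/3)$. Then
\[
M_d(\nu,\eps)\le C\big(M+\log\tfrac1\eps\big),\qquad
M_1(\nu,\eps)\le CM\log\tfrac1\eps,\qquad
M^\lay_1(\nu,\eps)\le CM'\log(M'+2)\log\tfrac1\eps .
\]
\end{corollary}
\begin{proof}
The first bound holds because $H_d=0$. For the others we may assume $M\ge1$. Let a network that attains $M$ have $n$ inputs and $N$ units. Theorem~\ref{thm:lower} and (\ref{eq:net}) give $H_0(\nu,\eps)\le N+n\log(5/\eps)\le M\log(5/\eps)$. At most $M$ outputs of this network are not identically zero, so $H_k(\nu,\eps)=0$ for $k\ge M$. Thus $S_1(\nu,\eps)\le M\log(2M)\log(5/\eps)$. Now apply Theorem~\ref{thm:main} and $M\le M'$.
\end{proof}

Bailey and Telgarsky \cite{BT} asked what can be gained from having more noise variables than output dimensions. The first bound shows that, at comparable accuracy, the gain is at most a constant factor and $\mathcal O(\log(1/\eps))$ weights. The other two bounds are attained by histogram distributions, as we now show.

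\begin{corollary}\label{cor:hist}
Let $d\ge2$, and let $X$ have a density on $[0,1]^d$ that is constant on each of the $r^d$ cells of the regular grid. Suppose that the conditional law of each coordinate of the cell index, given the preceding coordinates, depends on at most $p$ of them. Let $\nu$ be the law of $X/\sqrt d$. For $\eps\le\eps_0(r)$ and $1\le m<d$,
\[
M_m(\nu,\eps)=\Theta\big(d+(d-m)\log(1/\eps)\big).
\]
If $p=0$, then moreover $M^\lay_\infty(\nu,\eps)=\Theta(d)$ and
\[
M^\lay_1(\nu,\eps)=\Theta\big(d\log d\,\log(1/\eps)\big).
\]
The implied constants depend on $r$ and $p$ only.
\end{corollary}
\begin{proof}
Rounding $d-k$ coordinates gives $H_k(\nu,\eps)\le(d-k)\log(2/\eps)$ for $k\le d$. For the reverse inequality, note that a ball of radius $\sqrt d$ in any dimension up to $d$ has volume at most $C^d$. The points of $[0,1]^d$ within distance $2\eps\sqrt d$ of a $k$-flat lie in the product of a $k$-dimensional ball of radius $\sqrt d$ and a $(d-k)$-dimensional ball of radius $2\eps\sqrt d$. The density of $X$ is at most $r^d$, so these points have probability at most $(Cr)^d\eps^{d-k}$. By Markov's inequality, the corresponding neighborhoods of an optimal family of flats have total probability at least $1/2$. Hence
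\[
H_k(\nu,\eps)\ge(d-k)\log(1/\eps)-d\log(Cr).
\]
For small $\eps_0(r)$ this is at least $\frac d4\log(1/\eps)$ whenever $k\le d/2$. It follows that $S_1(\nu,\eps)=\Theta(d\log d\,\log(1/\eps))$. It also follows that $M_\infty(\nu,\eps)>d/2$, since $H_k(\nu,\eps)=0$ for $k\ge M_\infty(\nu,\eps)$.

The indicators of the $r$ values of one coordinate of the cell index are determined by a fresh uniform variable and the indicators of at most $p$ earlier coordinates. A step network computes them with a number of weights that depends only on $r$ and $p$. A second uniform variable supplies the position within the cell. By Lemma~\ref{lem:steps}, $M_\infty(\nu,\eps/3)=\mathcal O_{r,p}(d)$, and for $p=0$ this network can be taken to be layered with one hidden layer. Theorem~\ref{thm:main} now gives all the statements.
\end{proof}

For comparison, the construction of \cite{PEB} uses on the order of $r^d$ weights for these targets, and that of \cite{BT} uses at least $d(d-1)$ nodes for the uniform distribution. Corollary~\ref{cor:hist} also shows that skip connections save exactly a factor of order $\log d$ in generating the uniform distribution from scalar noise.

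\section{Depth of generative networks}\label{sec:depth}

When the width is prescribed and weights are not counted, a simpler front end suffices, and the bounds agree in their leading constant.

\begin{theorem}\label{thm:depth}
Let $\eps\ge0$, $0<\delta<1$, and $w\ge8m$.
\begin{enumerate}
\item Every layered ReLU network $\Phi$ of width at most $w$ with $W(\Phi\#U_m,\nu)\le\eps$ has at least
\[
\frac{H_0(\nu,\eps+\delta)-m\log(3/\delta)}{m\log(ew/m)}
\]
hidden layers.
\item Let $H_0(\nu,\eps)$ be finite. Let $\Psi$ be a layered ReLU network with $n\le w/3$ inputs, width at most $w$, and $L$ hidden layers, such that $W(\Psi\#U_n,\nu)\le\delta$. Then there is a layered ReLU network $\Phi$ of width at most $w$ with $W(\Phi\#U_m,\nu)\le2\eps+5\delta$ that has at most $L+\ell+\lceil\log(m\ell)\rceil$ hidden layers, where
\[
\ell=\Big\lceil\frac{H_0(\nu,\eps)+2\log(1/\delta)}{m\log\lfloor w/(4m)\rfloor}\Big\rceil .
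\]
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1) follows from Theorem~\ref{thm:lower} and (\ref{eq:net}).

For 2), put $q=\lfloor w/(4m)\rfloor$, and let $j=(j_{i,t})$ consist of the first $\ell$ base-$q$ digits of each of the $m$ inputs. With independent uniform points $\omega_{i,t,a}\in[0,1)^n$, $0\le a<q$, set $\theta_j=\sum_{i,t}\omega_{i,t,j_{i,t}}\bmod1$. These $q^{m\ell}$ points are uniform and pairwise independent, since each of two distinct sums has a term that the other lacks.

Take a set of $K=2^{H_0(\nu,\eps)}$ points that attains $H_0(\nu,\eps)$. By projecting, we may assume that it lies in $\B$. Let $Y(z)$ be a point of this set nearest to $\Psi(z)$, so that $\int\|\Psi-Y\|\,dU_n\le\eps+\delta$. If $Y$ takes its values with probabilities $f_1,\dots,f_K$, the expected total variation distance between $Y\#U_n$ and the empirical distribution of the $Y(\theta_j)$ is at most
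\[
\tfrac12\sum_{c=1}^K(f_c\,q^{-m\ell})^{1/2}\le\tfrac12(Kq^{-m\ell})^{1/2}\le\delta/2 .
\]
So, for some realization, the empirical distribution of the $\Psi(\theta_j)$ is within Wasserstein distance $2(\eps+\delta)+2\delta$ of $\nu$.

Given $x\in[0,1]$, one layer containing $\rho(x)$ and $q-1$ step units makes the first digit of $x$, its remainder, and the selected point $\omega_{i,t,a}$ available as affine functions. Another $n$ units hold the running sum. After $\ell$ layers the sum lies in $[0,m\ell)^n$. We reduce it modulo $1$ in $\lceil\log(m\ell)\rceil$ layers, by applying $x\mapsto x-2^i\chi_{x\ge2^i}$ for decreasing $i$, and feed the result to the first affine map of $\Psi$. Lemma~\ref{lem:steps} removes the steps with an additional error $\delta$. The new layers then have at most $\max(2qm+n,3n)\le w$ units.
\end{proof}

The factor $2$ in front of $\eps$ arises because $\Phi$ outputs samples of $\Psi$ rather than the points of an optimal quantizer. It disappears when a good quantized version of the target is itself easy to generate. This is the case for memoryless sources.

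\begin{corollary}
Let $X_1,X_2,\dots$ be independent and identically distributed in $[-1,1]$, with rate-distortion function $R(\cdot)$ for squared error, and let $0<D<\operatorname{Var}X_1$. Let $\nu_d$ be the law of $(X_1,\dots,X_d)/\sqrt d$. Fix $m$, and let $w_d\le d^{\mathcal O(1)}$ satisfy $w_d/d\to\infty$. As $d\to\infty$, the least number of hidden layers of a layered ReLU network $\Phi$ of width at most $w_d$ with $W(\Phi\#U_m,\nu_d)\le\sqrt D$ is
\[
(1+o(1))\,\frac{d\,R(D)}{m\log w_d}.
\]
\end{corollary}
\begin{proof}
Fix a small $\delta>0$. By Markov's inequality, a quantizer that attains $H_0(\nu_d,\sqrt D+\delta)$ has error at most $\sqrt D+2\delta$ with probability bounded away from zero. The strong converse for lossy source coding \cite{Ki} states that this probability tends to zero at every rate below $R((\sqrt D+2\delta)^2)$. Theorem~\ref{thm:depth} and the continuity of $R(\cdot)$ now give the lower bound.

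For the upper bound, fix $0<D'<D$. By Shannon's theorem \cite{Be}, for some $k$ there is a quantizer on $[-1,1]^k$ with at most $2^{k(R(D')+\delta)}$ points and mean squared error at most $kD'$. Apply it to $\lfloor d/k\rfloor$ disjoint blocks, set the remaining coordinates to zero, and scale by $1/\sqrt d$. The resulting law $\nu_d'$ satisfies
\[
W(\nu_d',\nu_d)\le\sqrt{D'+k/d},\qquad H_0(\nu_d',0)\le d\,(R(D')+\delta).
\]
Each block is a step function of one uniform variable. By Lemma~\ref{lem:steps}, one hidden layer of width $\mathcal O_k(d)$ therefore generates $\nu_d'$ to within $\delta$. Apply statement 2) of Theorem~\ref{thm:depth} to $\nu_d'$ with $\eps=0$. For small $\delta$ and large $d$, the total error is below $\sqrt D$. Letting $d\to\infty$, then $\delta\to0$, and finally $D'\to D$ completes the proof.
\end{proof}

\end{document}
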